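# Formation flight among perfectly selfish UAVs: the exact surcharge for self-enforcement when maneuvers are cheap

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies fleets of identical unmanned aerial vehicles (UAVs), each of which leaves the others as soon as flying alone is cheaper, by however little. Formations may turn, merge, split and change leaders finitely often, and waiting is free. A leader burns one unit of fuel per unit distance. A follower burns γ ∈ (0,1), plus a maneuver fee on each new leg. We prove that, as the fee tends to zero, a selfish fleet of any size can do as well as a centrally commanded fleet whose formations pay a surcharge per unit distance. No payments, tolerances or lotteries are used. In ℝ^m we find the least such surcharge among those nondecreasing in the formation size. In the plane it is √(2+2γ) − 1 − γ, less than half the saving of one follower, however large the formation. In ℝ³ it is at most √(3+6γ) − 1 − 2γ, less than the saving of one follower. The planar guarantee persists among polygonal obstacles, and finite route networks need no surcharge. In ℝ^m, a slightly weaker guarantee holds for every fee. For two UAVs with a common origin in Euclidean space we find the exact limiting optimum, and we show that public lotteries cannot beat it when turns and switches carry a positive fee.

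*Key words:* formation flight, noncooperative agents, leader rotation, self-enforcing protocols, spherical codes

## 1 Introduction

This paper asks how well UAVs can exploit one another's wake if none of them will give up any fuel for the others. The leader of a formation gains nothing, so it must be repaid by following later, and whoever leads last cannot be repaid. Richert and Cortés [2013, Remark 2.1] observed that this rules out formation flight for a selfish pair on a fixed heading that points at neither target. They therefore assumed that each UAV tolerates a loss ε > 0, and they optimized the leader allocation of a pair under that assumption. Larger formations and obstacles were left open. We show that the tolerance is unnecessary once formations can turn, and we determine what its absence costs for fleets of any size.

*Literature review.* The creation of aircraft formations is studied by Ribichini and Frazzoli [2003]. Coordinated planning of vehicle platoons is treated in [van de Hoef et al., 2017, Chen and Hall, 2026]. For self-interested vehicles, one line of work shares the benefit through transfers [Gopalakrishnan et al., 2016, Johansson and Mårtensson, 2022], and another divides the lead fairly along a given road [Yedidsion et al., 2021]. We know of no earlier efficiency guarantee for deterministic leader rotation that withstands departure at every point with zero tolerance.

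Several of our ideas have precedents elsewhere. Shrinking installments appear in unenforced exchange [Sandholm and Lesser, 1995] and in hold-up problems. There, the last installment is handled by random termination [Pitchford and Snyder, 2004] or by a tolerance [Martin and Schlag, 2019]. Supporting cooperation with a final reward that costs its provider nothing goes back to Benoît and Krishna [1985]. Anshelevich et al. [2008] and Harks et al. [2018] obtain stable cost shares by showing that a network without them can be made cheaper, and our Section 4.2 follows that pattern. Our rounding rule is a variant of chairman assignment [Tijdeman, 1980]. Comparing selfish agents with a handicapped planner follows Roughgarden and Tardos [2002], although we consider the best stable outcome.

*Statement of contributions.* A formation of k UAVs burns c(k) = 1 + (k−1)γ per unit distance. Define

$$\kappa_m(k)=\max\Big\{\,|u_1+\dots+u_j|-c(j)\ :\ 1\le j\le k,\ u_i\in\mathbb R^m,\ |u_i|=1,\ u_i\cdot u_l\le\gamma\ \text{for } i\ne l\Big\}.\tag{1}$$

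Our main result concerns identical UAVs with arbitrary origins and targets, free waiting, and maneuver fees paid by followers. As the fee tends to zero, a perfectly selfish fleet in ℝ^m can match a central planner that is charged c + κ_m per unit distance. No nondecreasing surcharge that falls below κ_m has this property. We evaluate κ_m for m ≤ 3. In three dimensions it is less than 1 − γ, the saving of a single follower, for formations of every size. The guarantee also covers polygonal obstacles in the plane, and finite route networks, where nothing is lost. For positive fees in ℝ^m we give a version whose constant is independent of the fleet. Finally, we solve the limiting problem exactly for a pair with a common origin in ℝ^m. Public lotteries do not improve on that value if every turn or switch has a positive fee.

*Organization.* Section 2 gives the model. Section 3 analyzes the last leg of a protocol and derives the lower bound. Section 4 constructs protocols that match it. Section 5 treats pairs, and Section 6 concludes.

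## 2 Problem setup

We first define the plans available to a central planner, then the protocols that selfish UAVs will follow. Throughout, 0 < γ < 1 and θ = arccos γ.

### 2.1 Airspaces and plans

An *m-dimensional airspace* is a metric space (X,d) with two properties. Any two points are joined by a shortest path. Every point, apart from finitely many *corners*, is the center of a closed ball of positive radius that is isometric to a convex subset of ℝ^m. Examples are ℝ^m, a connected planar region with finitely many polygonal obstacles (m = 2), and a finite connected route network (m = 1). The last two carry their shortest-path metrics.

A *fleet* is a finite set of UAVs i with origins o_i and targets t_i in X. A *leg* e consists of a crew of k_e ≥ 1 UAVs and a shortest path of length L_e > 0 from a point x_e to a point y_e. It is a *formation leg* if k_e ≥ 2. A *plan* is a finite sequence of legs such that the legs containing i, taken in order, form a path from o_i to t_i. Waiting for the rest of a crew is free.

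A *tariff* assigns a cost τ(k) per unit distance to a crew of size k, with τ(1) = 1. By convention τ(0) = 0 for every tariff. Given a fee σ ≥ 0, the cost of a plan P and the centralized optimum are

$$F(P;\tau,\sigma)=\sum_e\big(\tau(k_e)L_e+\sigma(k_e-1)\big),\qquad \mathrm{OPT}(\tau,\sigma)=\inf_P F(P;\tau,\sigma).$$

### 2.2 Protocols and credits

A *protocol* is a plan together with one leader for each leg. Leaders and solo UAVs burn 1 per unit distance. A follower burns σ at the start of the leg and γ per unit distance. The total fuel is therefore F(P;c,σ).

At a point x of its route, the *credit* of UAV i is

$$G_i=d(x,t_i)-(\text{fuel that } i \text{ has still to burn under the protocol}).$$

A UAV that leaves flies alone, so G_i is what it would lose by leaving. A protocol is *self-enforcing* if all credits are nonnegative at all points, including just before a fee is paid. Credit cannot decrease while a UAV leads or flies alone.

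**Remark 2.1 (Relation to the fixed-heading model).** Nonnegative credit is the cooperation requirement of Richert and Cortés [2013] with ε = 0. We let the route be chosen. We also treat maneuvers as instantaneous and charge them to the UAVs that move into the wake, whereas their switch costs both UAVs fuel. Our construction still works if leaders pay σ too, except on the final rides of Section 4.3, where the leader is simply flying to its target. This exception is unavoidable, since no selfish UAV pays to lead its last leg. •

### 2.3 Problem statement

Let S(σ) be the infimum of the total fuel over self-enforcing protocols. Lowering the fee preserves self-enforcement, so S is nondecreasing and S(0+) = lim_{σ↓0} S(σ) exists.

A *surcharge* is a nondecreasing function κ on {1,2,…} with κ(1) = 0. It is *sufficient* for X if

$$S(0+)\le \mathrm{OPT}(c+\kappa,0)\quad\text{for every fleet in } X.$$

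Our problem is to find the least sufficient surcharge. The surcharge appears only in the benchmark. The selfish fleet pays its true fuel.

## 3 The geometry of the last leg

This section shows why the quantity (1) arises and proves that it cannot be lowered.

**Lemma 3.1 (The last leader heads for its target).** *Suppose the last formation leg of a self-enforcing protocol in ℝ^m ends at y, with leader i and a follower j. Then y ∈ {t_i,t_j} or ∠t_i y t_j ≤ θ.*

*Proof.* Let u be the heading. Both UAVs fly alone after y, so for small r > 0,

$$|y-ru-t_i|\ge r+|y-t_i|,\qquad |y-ru-t_j|\ge\gamma r+|y-t_j|.$$

If y is neither target, let u_i and u_j be the unit vectors from y toward them. Letting r → 0 gives u·u_i ≥ 1 and u·u_j ≥ γ. Hence u_i·u_j ≥ γ. □

Cooperation must thus end with two UAVs whose bearings are within θ of each other. The quantity κ_m(k) is the largest rate at which up to k UAVs could jointly save fuel when all their bearings are at least θ apart.

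**Proposition 3.2 (Values of the surcharge).** *If m ≤ 3 or k ≤ m, then*

$$\kappa_m(k)=\sqrt{j\,c(j)}-c(j),\qquad j=\min\{k,m\}.$$

*In particular, κ₁ = 0, κ₂ < (1−γ)/2 and κ₃ < 1−γ.*

The proof is in the Appendix. We use two elementary facts about distinct points a, b and a point x off the line ab.

- **(E1)** Rotating a point y about the line ab into the closed half-plane containing x preserves its distances to a and b. It does not increase |y−x|.
- **(E2)** If y lies in the closed triangle xab and is not a vertex, then ∠ayb > ∠axb.

**Theorem 3.3 (No smaller surcharge suffices).** *Let κ be a surcharge with κ(k) < κ_m(k) for some k. Then there is a fleet of at most k UAVs in ℝ^m, with a common origin, such that:*

*(i) no self-enforcing protocol contains a formation leg, for any σ ≥ 0;*

*(ii) OPT(c+κ,0) is less than the fuel needed to fly separately.*

*Proof.* Take u₁,…,u_j attaining κ_m(k) in (1). Start j UAVs at 0 with targets u₁,…,u_j. Since κ is nondecreasing, |Σu_i| > c(j) + κ(j). A short common leg in the direction of Σu_i therefore proves (ii).

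For (i), suppose a last formation leg exists and ends at y. Let a and b be the targets of its leader and of one follower. Each of these UAVs has flown a positive distance, at least |y|, at a rate of at least γ. Their credits at the origin are nonnegative, so

$$|y-t|<1\quad\text{and}\quad \gamma|y|+|y-t|\le1\qquad\text{for } t\in\{a,b\}.\tag{2}$$

This excludes a = −b. By (E1) we may move y into the closed half-plane containing 0, preserving (2) and the conclusion of Lemma 3.1.

By (2), y ≠ 0. Also y ∉ {a,b}, because |a−b| ≥ √(2−2γ) > 1−γ. Since 1 − y·t ≤ |y−t|, (2) gives y·a ≥ γ|y| and y·b ≥ γ|y|. The direction of y is thus within θ < π/2 of both a and b. These are at least θ apart, so the direction lies between them, and y lies in the triangle 0ab. Now (E2) gives ∠ayb > θ, contradicting Lemma 3.1. □

## 4 Self-enforcing protocols for arbitrary fleets

Here we convert any plan into a self-enforcing protocol. We first discard the parts of the plan that are not worthwhile under a slightly inflated tariff. The remainder admits fractional shares of the lead, and each of its last formations can end with a ride that benefits one UAV. That small benefit lets us realize the shares with finitely many switches.

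Fix δ ∈ (0,1/3] with γ + 2δ < 1. Fix also h > 0 and put R = h/δ.

### 4.1 Regular plans

A plan is *regular* if:

- every formation leg has length h;
- for each point x of a formation leg, the closed ball of radius R about x is isometric to a convex subset of ℝ^m, and d(x,t_i) ≥ R for each crew member i;
- before, between and after its formation legs, each UAV flies shortest paths.

We identify such a ball with its Euclidean copy. Let u_i(x) be the initial unit direction of a chosen shortest path from x to t_i.

**Lemma 4.1 (Distance to the target near a leg).** *Let x lie on a formation leg e of a regular plan, and let i be in its crew. For every z in the ball of radius R about x,*

$$d(z,t_i)\le d(x,t_i)-u_i(x)\cdot(z-x)+\frac{|z-x|^2}{2R}.\tag{3}$$

*If x lies at distance r before y_e, then*

$$d(x,t_i)-d(y_e,t_i)\ \ge\ \frac rh\big(d(x_e,t_i)-d(y_e,t_i)\big)-\frac{\delta r}{2}.\tag{4}$$

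*Proof.* The chosen path begins with the segment from x to x + Ru_i(x). Hence d(z,t_i) ≤ |z − x − Ru_i(x)| + d(x,t_i) − R. The inequality √(R²+s) ≤ R + s/(2R) gives (3).

Apply (3) to z = x_e and z = y_e, and average with weights r/h and 1 − r/h. The linear terms cancel. The quadratic terms sum to r(h−r)/(2R) ≤ δr/2, which gives (4). □

### 4.2 Pruning and shares of the lead

A *seat* is a pair (i,e), where e is a formation leg and i is in its crew. Let p_{ie} be the end of the previous formation leg of i, or o_i if there is none. Define

$$g_{ie}=d(p_{ie},t_i)-d(p_{ie},x_e)-d(y_e,t_i)\ \le\ d(x_e,t_i)-d(y_e,t_i).\tag{5}$$

For fixed i, a sum over e′ ≥ e runs over the formation legs of i from e onward. By telescoping, the distance that i flies alone after p_{ie} is

$$d(p_{ie},t_i)-\sum_{e'\ge e}g_{ie'}.\tag{6}$$

A set A of seats is a *tail* if, along with any seat, it contains all later seats of the same UAV. Write a_e for the number of its seats on leg e. A regular plan is *τ-stable* if every tail A satisfies

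$$\sum_{(i,e)\in A}g_{ie}\ \ge\ h\sum_e\big(\tau(k_e)-\tau(k_e-a_e)\big).\tag{7}$$

**Lemma 4.2 (Pruning).** *From any regular plan P, deleting seats yields a τ-stable regular plan P′ with F(P′;τ,0) ≤ F(P;τ,0).*

*Proof.* Suppose a tail violates (7). Delete its seats, and send each affected UAV directly to its target from the point p_{ie} of its first deleted seat. By (6), the cost changes by the left side of (7) minus the right side, which is negative.

Regard legs left with one member as solo flight, and replace solo stretches by shortest paths. This restores regularity at no extra cost. Each repetition removes a seat, so the process stops. □

We use tariffs that satisfy

$$\tau(k)-\tau(k-1)\ge\gamma+6\delta\qquad(k\ge2).\tag{8}$$

**Lemma 4.3 (Fractional shares of the lead).** *Let τ satisfy (8), and let the plan be τ-stable. There are shares α_{ie} ≥ 0, summing to one over each formation leg, such that*

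$$b_{ie}:=g_{ie}-\big(\gamma+(1-\gamma)\alpha_{ie}+3\delta\big)h\quad\text{satisfies}\quad\sum_{e'\ge e}b_{ie'}\ge0\ \text{ for every seat }(i,e).\tag{9}$$

*Proof.* For k ≥ 2 and 0 ≤ a ≤ k, condition (8) and τ(1) = 1 give

$$\tau(k)-\tau(k-a)\ge(\gamma+3\delta)a+(1-\gamma)\mathbf 1_{\{a=k\}}.$$

Hence every tail A satisfies

$$\sum_{(i,e)\in A}\big(g_{ie}-(\gamma+3\delta)h\big)-(1-\gamma)h\,\#\{e:a_e=k_e\}\ \ge\ 0.\tag{10}$$

The shares range over a product of simplices, and (9) is affine in them. By the minimax theorem, it suffices to show that each nonnegative combination of the inequalities (9) can be satisfied.

Such a combination has the form ΣW_{ie}b_{ie} ≥ 0, where W_{ie} ≥ 0 is nondecreasing along the route of each UAV. On each leg, give the whole share to a member with the least W_{ie}. Then

$$\sum W_{ie}b_{ie}=\sum W_{ie}\big(g_{ie}-(\gamma+3\delta)h\big)-(1-\gamma)h\sum_e\min_iW_{ie}.$$

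This is the integral over s > 0 of the left side of (10) for the tail {(i,e) : W_{ie} > s}. It is therefore nonnegative. □

### 4.3 Final rides and finite rotation

A formation leg e is *terminal* if it is the last formation leg of every member of its crew. It is *primed* if two distinct members satisfy u_i(y_e)·u_j(y_e) ≥ γ + 2δ.

Let κ_m(k;β) denote (1) with γ replaced by β throughout, including in c. Define

$$\tau_\delta(k)=c(k)+\kappa_m(k;\gamma+2\delta)+6\delta(k-1).$$

This tariff satisfies (8), because κ_m is nondecreasing in k.

**Lemma 4.4 (The surcharge primes every terminal leg).** *In a τ_δ-stable regular plan, every terminal leg is primed.*

*Proof.* Let e be terminal, with k members and heading u. Its seats form a tail, so Σ_i g_{ie} ≥ hτ_δ(k). By (5) and (3), g_{ie} ≤ h u·u_i(y_e) + δh/2. Therefore

$$\Big|\sum_iu_i(y_e)\Big|\ge\tau_\delta(k)-k\delta/2.$$

If e were not primed, the definition of κ_m(k;γ+2δ) would bound the left side by τ_δ(k) − 4δ(k−1). This is impossible for k ≥ 2. □

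**Proposition 4.5 (From shares to a protocol).** *Let τ satisfy (8). Let P be a τ-stable regular plan whose terminal legs are all primed. If σ ≤ δ³h/2, there is a self-enforcing protocol with total fuel at most F(P;τ,0).*

*Proof.* Take the shares of Lemma 4.3.

*Final rides.* At the end y of each terminal leg, take the two members i and j that make it primed. Let ℓ minimize

$$\gamma\ell+d\big(y+\ell u_i(y),t_j\big)\quad\text{over }0\le\ell\le h.$$

UAV i flies its shortest path to t_i. UAV j follows it for distance ℓ and then flies to t_j alone.

The credit of i is zero throughout. Once j has paid its fee, its credit is nonnegative by the choice of ℓ. Comparing with ℓ = h and using (3), the credit of j before the fee is at least

$$2\delta h-\delta h/2-\sigma\ge\delta h.$$

No UAV belongs to two terminal legs, so these rides are compatible.

Give each formation leg of P an *anchor*. On a terminal leg, this is the follower of the final ride. On any other leg, it is a member that has a later formation leg in P.

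*Rotation.* On a formation leg e, measure the distance r backward from y_e. Let M be the least integer with (1+δ)^{1−M} ≤ δ. Put r₀ = 0 and r_l = h(1+δ)^{l−M} for 1 ≤ l ≤ M. The intervals [r_{l−1},r_l], called stints, become legs of the protocol. We have r₁ ≤ δh, and every stint has length at least δ²h/2.

Write z_i(r) for the distance that i leads within the last r units of e. The anchor leads stint 1. For l = 2,…,M, give stint l to a member with z_i(r_{l−1}) ≤ α_{ie}r_{l−1}. Such a member exists because both sides sum to r_{l−1} over the crew.

Stint l has length δr_{l−1} for l ≥ 2. So z_i(r) ≤ (α_{ie}+δ)r for every member except the anchor. For the anchor, z_i(r) ≤ max{δh, (α_{ie}+δ)r}.

At distance r, the fees a UAV has still to pay on e total at most σ·2r/(δ²h) ≤ δr. The fuel f_{ie}(r) that it has still to burn on e therefore satisfies

$$f_{ie}(r)\le\big(\gamma+(1-\gamma)\alpha_{ie}+2\delta\big)r+\delta h\,\mathbf 1_{\{i\text{ is the anchor}\}}.\tag{11}$$

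At r = h the last term can be dropped, since z_i(h) ≤ (α_{ie}+δ)h holds for the anchor too.

*Credits outside the formation legs.* By (6), the credit of i at p_{ie} is Σ_{e′≥e}(g_{ie′} − f_{ie′}(h)), plus its gain from a final ride, if any. By (9) and (11), this is at least

$$\sum_{e'\ge e}(b_{ie'}+\delta h)>0.\tag{12}$$

Credit does not decrease on the solo stretch that follows p_{ie}. On the last solo stretch of a route it is zero.

*Credits inside the formation legs.* Fix a seat (i,e) and put B = Σ_{e′>e} b_{ie′}. By (9), B ≥ 0 and B + b_{ie} ≥ 0. By (12) and the choice of anchors, the credit of i at y_e is at least B, and at least B + δh if i is the anchor. Combining this with (4), (5) and (11), its credit at distance r is at least

$$B+\frac rh g_{ie}-\frac{\delta r}2-\big(\gamma+(1-\gamma)\alpha_{ie}+2\delta\big)r\ \ge\ B+\frac rh b_{ie}\ \ge\ 0.$$

*Fuel.* The final rides lower the total, even after their fees. The fees on e sum to at most δh(k_e−1). By (8), c(k) + δ(k−1) ≤ τ(k), which gives the bound. □

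### 4.4 The least sufficient surcharge

We now combine these steps.

**Theorem 4.6 (Exact surcharge for perfect selfishness).**

*(i) For every fleet in every m-dimensional airspace,*

$$S(0+)\le\mathrm{OPT}(c+\kappa_m,0).$$

*(ii) A surcharge κ is sufficient for ℝ^m if and only if κ ≥ κ_m.*

*(iii) Let η > 0 and τ^η(k) = c(k) + κ_m(k) + η(k−1). There is a constant K, depending only on m, γ and η, such that*

$$S(\sigma)\le\mathrm{OPT}(\tau^\eta,K\sigma)$$

*for every fleet in ℝ^m and every σ > 0.*

*Proof.* For β ≤ (1+γ)/2, sets of unit vectors in ℝ^m with pairwise inner products at most β have bounded size. Compactness then gives limsup_{β↓γ} κ_m(k;β) ≤ κ_m(k), uniformly in k. Given η, we can thus choose δ = δ(m,γ,η) with τ_δ ≤ τ^η.

By Lemmas 4.2 and 4.4 and Proposition 4.5, every regular plan Q satisfies

$$S(\sigma)\le F(Q;\tau_\delta,0)\qquad\text{for }\sigma\le\delta^3h/2.\tag{13}$$

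It remains to make an arbitrary plan P regular. Since τ_δ is nondecreasing, letting one member fly part of a leg separately raises the cost by at most the length of that part.

For (iii), put h = 2σ/δ³. Cut each formation leg into pieces of length h, and let the crew fly the remainder separately. Remove each UAV from the pieces that come within R of its target. Finally, replace solo stretches by shortest paths. The result Q is regular.

A straight leg has length at most 2R within a ball of radius R. Each member thus flies separately for a distance of at most 2R + 3h ≤ 3h/δ on that leg. As k ≤ 2(k−1) for k ≥ 2,

$$F(Q;\tau_\delta,0)\le F(P;\tau_\delta,0)+\frac{6h}{\delta}\sum_e(k_e-1)\le F\big(P;\tau^\eta,12\sigma/\delta^4\big).$$

Together with (13), this proves (iii) with K = 12/δ⁴.

For (i), take ν > 0. For each formation leg and each corner or target, let the crew fly separately between its first and last visits to the closed ν-ball about that point. Each such part has length at most 2ν.

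The closure of the remaining formation parts is compact and avoids all corners and targets. The ball condition in the definition of regularity therefore holds on it for all sufficiently small R. Cutting into pieces of small length h gives a regular plan Q. Its cost exceeds F(P;τ^η,0) by an arbitrarily small amount when ν and h are small. By (13), S(0+) ≤ F(P;τ^η,0). Let η → 0 and then take the infimum over P.

Part (ii) follows from (i) and Theorem 3.3. □

Proposition 3.2 makes the guarantee explicit in the physical cases.

**Corollary 4.7 (Networks, the plane and space).**

*(i) On a finite route network, S(0+) = OPT(c,0) for every fleet.*

*(ii) In the plane, with or without polygonal obstacles, it suffices to surcharge each formation by √(2+2γ) − 1 − γ per unit distance.*

*(iii) In ℝ³, it suffices to apply that surcharge to pairs, and √(3+6γ) − 1 − 2γ to all larger formations.*

**Remark 4.8 (Computing the protocol).** Stability was used only to solve the linear system (9) and to prime terminal legs. If (9) is infeasible, a level set of a dual certificate is a tail violating (7). An unprimed terminal leg is another such tail. Pruning a regular plan therefore needs at most one linear program per seat. The input plan need not be optimal, so the construction can follow any route planner. We have made no attempt to optimize K. •

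## 5 Optimal protocols for pairs

This section returns to two UAVs that start at a common point o ∈ ℝ^m, m ≥ 2, with distinct targets a and b. Let H(x) = |x−a| + |x−b| and ω(x) = ∠axb, with the convention ω(a) = ω(b) = 0. For θ ≤ φ ≤ π, define

$$E_\varphi=\{\omega\le\varphi\},\qquad C_\varphi=\{\omega\ge\varphi\}\cup\{a,b\},\qquad U_\varphi(x)=\min_{y\in E_\varphi}\big((1+\gamma)|x-y|+H(y)\big).$$

The set E_φ is closed, C_φ is compact, and U_φ is (1+γ)-Lipschitz.

**Lemma 5.1 (Saving fuel widens the angle).** *If ω(x) ≥ θ and (1+γ)|x−y| + H(y) < H(x), then ω(y) > ω(x). Consequently H ≤ U_φ on C_φ.*

*Proof.* The function H is minimal on the segment ab, and ω vanishes on the rest of its line. So x is off that line. By (E1) we may take y in the closed half-plane of x.

Let u, u_a and u_b be the unit vectors from x toward y, a and b. Convexity of H gives

$$u\cdot(u_a+u_b)>1+\gamma\ge u_a\cdot(u_a+u_b).$$

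Thus u lies strictly between u_a and u_b, and (E2) applies. The last assertion follows, using also that H is minimal at a and b. □

**Theorem 5.2 (Optimal value for a selfish pair).** *We have S(0) = S(0+) = V, where V = U_θ(o) if ω(o) < θ, and V = H(o) otherwise.*

*Proof.* The pair burns at least (1+γ)/2 times the sum of the distances flown. A protocol whose last formation leg ends at y thus costs at least (1+γ)|o−y| + H(y). By Lemma 3.1, y ∈ E_θ. Hence S(0) ≥ min{H(o), U_θ(o)}, which equals V by Lemma 5.1.

For the converse, we may assume ω(o) < θ. Let y* be a minimizer for U_θ(o) nearest to o. We may also assume y* ≠ o.

Suppose the segment [o,y*] meets C_θ, and let x be the first such point. Then x ∈ E_θ, and Lemma 5.1 gives H(x) ≤ (1+γ)|x−y*| + H(y*). So x is a minimizer, which forces x = y*.

For y strictly between o and y*, the segment [o,y] therefore avoids C_θ. On it, cos ω ≥ γ + 2δ for all small δ. Cut this segment into equal short legs to obtain a regular plan, and prune it with the tariff c(k) + 6δ(k−1). Any terminal leg that remains is primed. Proposition 4.5 gives S(0+) ≤ (1+γ+6δ)|o−y| + H(y). Let δ → 0 and y → y*. □

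Consider the data of Richert and Cortés [2013]: γ = 0.5, o = (0,0), a = (100,10) and b = (90,−20). Flying separately costs about 192.7, and the centralized optimum is about 163.0. The selfish value is V ≈ 164.1.

Random termination is a standard remedy for a last-mover problem, so we examine it next. A *randomized protocol* draws each successive leg and its leader by a public lottery with finitely many outcomes. It has finitely many legs almost surely, and finite expected fuel. Credits are defined by conditional expectation given the draws so far.

To allow unannounced endings, we waive the fee for a leg that immediately continues a formation leg with the same leader and heading. A maximal string of legs joined in this way is a *run*.

**Theorem 5.3 (Lotteries do not help under costly maneuvers).** *If σ > 0, every self-enforcing randomized protocol for the pair has expected fuel at least V.*

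*Proof.* A *state* is a moment, together with its history, at which both UAVs occupy the same point. Its *surplus* is the sum of their credits. Let φ be the supremum of θ and of the values of ω at states with positive surplus.

We first claim that, from a state at x ∈ E_φ, the expected remaining fuel is at least U_φ(x). Send both UAVs directly to their targets at the first moment on a formation leg when they are outside E_φ or about to leave it. The surplus is zero at that moment, by the definition of φ and continuity along the leg. The expected fuel is therefore unchanged. In the modified flight, all remaining formation flight lies in E_φ, so every realization costs at least U_φ(x). This proves the claim.

If φ = θ, the theorem follows. Suppose φ > θ. By Lemma 5.1 and compactness, there is φ′ ∈ (θ,φ) such that

$$H-U_\varphi<\sigma\quad\text{on }N=\{\omega>\varphi'\}.$$

Consider a state at x ∈ N. Suppose another fee is paid, the first one at a point z. The surplus just after that payment is at least σ, so z ∈ E_φ. Conditional on this history, the expected fuel from x is at least

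$$(1+\gamma)|x-z|+\sigma+U_\varphi(z)\ge U_\varphi(x)+\sigma>H(x).$$

If no further fee is paid, the only remaining formation flight is the current run. Hence a state in N can have positive surplus only if a run is in progress whose heading u makes the convex function

$$f(r)=(1+\gamma)r+H(x+ru)$$

fall below f(0) for some r > 0.

By the definition of φ, some state at a point x ∈ N has positive surplus. Let r* > 0 minimize its function f. By Lemma 5.1, the segment from x to x + r*u lies in N. The preceding paragraph shows that the surplus vanishes when the run ends or reaches x + r*u, whichever happens first. Both credits then vanish.

With positive probability, a positive distance is flown before that moment. The leader receives nothing afterward, so its credit at x can be nonnegative only if u points at its target. But then f′(0) = γ − cos ω(x) > 0, and f never falls below f(0). This is a contradiction. □

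In particular, take ω(o) = θ. Then the planar surcharge of Corollary 4.7 cannot be lowered even with these lotteries.

## 6 Conclusions

Perfectly selfish UAVs can fly in formation without payments, tolerances or lotteries, provided that formations can turn and followers bear the cost of the last maneuver. For vanishing fees we found the least nondecreasing surcharge that accounts for their selfishness in ℝ^m. It is less than the saving of one follower per formation in space, and less than half of that in the plane. On route networks nothing is lost.

Our results assume identical vehicles, a single follower rate, known targets, free waiting and departures by individuals. Open problems include departures by groups, obstacles with edges in three dimensions, and the sharp dependence on the fee.

## A Appendix

*Proof of Proposition 3.2.* Vectors admissible in (1) satisfy

$$\Big|\sum u_i\Big|^2\le j+j(j-1)\gamma=j\,c(j).$$

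For j ≤ m, equality is attained by vectors whose pairwise inner products all equal γ. The Cauchy–Schwarz inequality gives √((j+1)c(j+1)) ≥ √(jc(j)) + √γ, so √(jc(j)) − c(j) increases with j. This settles k ≤ m. The stated strict bounds follow from the formula and the inequality of arithmetic and geometric means.

It remains to show that more than m vectors do no better when m ≤ 3. Choose a unit vector u with u·Σu_i = |Σu_i|. The objective in (1) is

$$\sum_i(u\cdot u_i-\gamma)-(1-\gamma).\tag{A.1}$$

Keeping u fixed, discard all vectors with u·u_i ≤ γ. This cannot decrease (A.1). If none remains, the value is negative. Otherwise, let j be the number that remain. Then (A.1) is at most |Σu_i| − c(j), summed over these vectors, so we are done if j ≤ m.

The remaining vectors lie in the open cap of radius θ about u and are pairwise at least θ apart. This forces j ≤ m for m = 1, 2. For m = 3 and j ≥ 4, we must bound (A.1) by

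$$\kappa^*=\sqrt{3c(3)}-c(3)=\frac{2(1-\gamma)}{1+\sqrt{3/(1+2\gamma)}}.$$

*Four vectors.* Take λ ≠ 0 with Σλ_iu_i = 0. Put N_{il} = γ − u_i·u_l ≥ 0 for i ≠ l. Expanding |Σλ_iu_i|² = 0 gives

$$Q:=(1-\gamma)|\lambda|^2+\gamma\Big(\sum\lambda_i\Big)^2=\sum_{i\ne l}N_{il}\lambda_i\lambda_l.$$

Relabel so that λ₁λ₂ is the largest of the products λ_iλ_l with i ≠ l. Put p = (λ₁+λ₂)/2 and p′ = (λ₃+λ₄)/2. Then 0 < Q ≤ p² Σ_{i≠l}N_{il}. On the other hand, minimizing over p′,

$$Q\ge2(1-\gamma)(p^2+p'^2)+4\gamma(p+p')^2\ge\frac{2(1-\gamma)(1+3\gamma)}{1+\gamma}\,p^2.$$

It follows that

$$\Big|\sum u_i\Big|^2=4(1+3\gamma)-\sum_{i\ne l}N_{il}\le\frac{2(1+3\gamma)^2}{1+\gamma}.$$

Hence (A.1) is at most (1−γ)(1+3γ)/(1+γ+√(2+2γ)). This is at most κ* precisely when

$$(1+3\gamma)+(1+3\gamma)\sqrt{\frac{3}{1+2\gamma}}\ \le\ 2(1+\gamma)+2\sqrt{2+2\gamma}.$$

The inequality holds term by term, since 8(1+γ)(1+2γ) − 3(1+3γ)² = (1−γ)(5+11γ) > 0.

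*Five or more vectors.* Write u·u_i = z_i = γ + (1−γ)w_i. No u_i equals u, since the others would then lie outside the open cap. So 0 < w_i < 1. Put W = Σw_i and q = γ/(1+γ) < 1/2.

Order the vectors cyclically by azimuth about u. Consider two neighbors with azimuth gap ψ, heights z, z′ and parameters w, w′, and put s = w + w′. Their inner product is at most γ, so

$$\sqrt{(1-z^2)(1-z'^2)}\,\cos\psi\le\gamma-zz'\le\gamma(1-\gamma)(1-s).$$

If s ≥ 1, then cos ψ ≤ 0. If s < 1, the square root is at least (1−γ²)√(1−s), and so cos ψ ≤ q√(1−s). In both cases cos ψ ≤ q(1 − s/2). Since arcsin x ≤ πx/3 on [0,1/2],

$$\psi\ge\frac\pi2-\frac{\pi q}3\Big(1-\frac s2\Big).$$

The j gaps sum to 2π, and the corresponding values of s/2 sum to W. For j ≥ 5 this gives

$$W\le j-\frac{3(j-4)}{2q}\le5-\frac3{2q}=2-\frac{3(1-\gamma)}{2\gamma}\le1+\gamma.$$

Thus (A.1) equals (1−γ)(W−1) ≤ γ(1−γ). Finally, γ(1−γ) ≤ κ*, because γ ≤ 1 and 3γ² ≤ 1 + 2γ. □
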